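\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,esint,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\NN{\mathbb{N}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\YY{\mathbb{Y}}
\def\SS{\mathbb{S}}
\def\cE{\mathcal{E}}
\def\cB{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\cZ{\mathcal{Z}}
\def\Hol{\mathrm{Hol}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The Exact Saturation Threshold on the Sphere for\\ Linearized Shallow Networks with Analytic Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when linearized shallow networks with an analytic activation approximate analytic classes on $\SS^d$ as fast as spherical harmonics do. Let the nonzero ultraspherical coefficients of the activation decay like $\rho^{-m}$, and let the harmonic components of the targets decay like $\rho_0^{-m}$. The Kolmogorov $n$-width of the target class has exponential order $\rho_0^{-J_n}$, where $J_n\simeq n^{1/d}$ is the degree of the polynomial space of dimension $n$. We prove that $n$ fixed neurons can attain the rate $\rho_0^{-(1+o(1))J_n}$ if and only if
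\[
\rho_0\le\rho\quad(d\ge2),\qquad\qquad \rho_0\le\rho^2\quad(d=1).
\]
The lower bound allows arbitrary directions and unbounded outer coefficients. It answers a question of Li, Mao and Xu on saturation on the analytic scale.

Saturation also holds for individual targets. Along any sequence of directions that is optimal at $\rho_0=\rho$, such as the greedy sequence, every spectrally compatible $f\ne0$ that is analytic beyond $\rho$ satisfies
\[
\limsup_{n\to\infty}\ \dist(f,L_n^\sigma)^{1/J_n}=\rho^{-1}.
\]
Even with trained directions, no such $f$ is approximated at a geometric rate better than $\rho^{-2J_n}$, and for $d\ge2$ the constant $2$ can be lowered. The results apply to $\tanh$, $\arctan$ and rational activations. The proof shows that optimality beyond $\rho$ forces a nearly Gaussian quadrature formula with real weights, and that such formulas exist only on the circle.
\end{abstract}

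\section{Introduction}

A shallow network with prescribed inner parameters is a linear approximation method, and on the sphere its natural competitor is the expansion in spherical harmonics. When the activation and the target are analytic, both methods converge geometrically in the degree. The comparison is then decided by the constant in the exponent.

For an activation $\sigma$ and directions $\Theta=\{\theta_j\}_{j=1}^n\subset\SS^d$, put $\sigma_\theta(\eta)=\sigma(\theta\cdot\eta)$ and
\begin{equation}
L_n^\sigma(\Theta)=\Big\{\sum_{j=1}^na_j\sigma_{\theta_j}:\ a_j\in\RR\Big\},\qquad
\Sigma_n^\sigma=\bigcup_{\#\Theta=n}L_n^\sigma(\Theta).
\end{equation}
The first set is a linearized network space. The second consists of the networks whose directions are also trained.

Upper bounds for smooth activations go back to \cite{Mh96} on Euclidean domains and to \cite{MNW} on the sphere. Optimal Sobolev orders with fixed or random parameters on Euclidean domains were recently obtained in \cite{LMX2,FW}, and spectral convergence of random features in \cite{MY}.

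For activations of finite smoothness, the limits of the method are also understood. Linearized ReLU$^k$ networks attain the order $n^{-r/d}$ on $\mathcal H^r(\SS^d)$ for $r\le\frac{d+2k+1}{2}$ \cite{LiuMX}. Mao and Xu \cite{MX} proved that, with antipodally quasi-uniform directions, every smoother $f$ satisfies
\begin{equation}\label{eq:relu}
\inf_{f_n\in L_n^\sigma(\Theta)}\|f-f_n\|_{\mathcal L^2(\SS^d)}\gtrsim n^{-\frac{d+2k+1}{2d}}\|f\|_{\mathcal L^2(\SS^d)}.
\end{equation}
This is saturation: beyond a critical regularity the rate stops improving, except for a trivial class of targets. Results of the same kind for finitely smooth kernels are proved in \cite{Wen}.

Li, Mao and Xu \cite{LMX} studied analytic activations on the sphere. For $\tanh$ and several other examples they showed that the nonzero ultraspherical coefficients satisfy $|\widehat\sigma(m)|\simeq m^\alpha\rho^{-m}$, where $\rho$ is determined by the nearest singularities. For quasi-uniform directions and spectrally compatible targets in the analytic class $\Hol_{\rho_0}(\SS^d)$ they deduced
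\begin{equation}\label{eq:LMX}
\inf_{f_n\in L_n^\sigma(\Theta)}\|f-f_n\|_{\mathcal H^s(\SS^d)}\lesssim\rho_0^{-c\,n^{1/d}}\|f\|_{\Hol_{\rho_0}(\SS^d)},\qquad 1<\rho_0\le\rho,
\end{equation}
with an unspecified $c>0$. They left open whether the restriction $\rho_0\le\rho$ reflects true saturation.

Changing $\rho_0$ in \eqref{eq:LMX} has the same effect on the rate as changing $c$. A threshold can therefore be located only with exact exponents. Let $\cE_n(\rho_0)$ be the worst-case error on the compatible unit ball of $\Hol_{\rho_0}(\SS^d)$, minimized over all sets of $n$ directions. No $n$-dimensional space has error of smaller order than $\rho_0^{-J_n}$, where $J_n$ is the explicit multiple of $n^{1/d}$ in \eqref{eq:Jn}. Our principal result, Theorem~\ref{thm:threshold}, is
\begin{equation}
\lim_{n\to\infty}\cE_n(\rho_0)^{1/J_n}=\rho_0^{-1}
\quad\Longleftrightarrow\quad
\rho_0\le\begin{cases}\rho,&d\ge2,\\ \rho^2,&d=1.\end{cases}
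\end{equation}
Thus the threshold suggested in \cite{LMX} is exactly where optimality ends, in every dimension except one. There is also a second threshold: for every set of directions, raising $\rho_0$ above $\rho^2$ gains at most a power of $n$.

We then treat individual targets. Theorem~\ref{thm:nested} is an analytic counterpart of \eqref{eq:relu}. It gives the exact saturation rate $\rho^{-J_n}$ along optimal sequences of directions, with zero as the only exceptional target. Theorem~\ref{thm:trained} shows that training the directions does not remove saturation.

The argument works with the polynomials that vanish on $\Theta$. Suppose that $\Theta$ is nearly optimal for some $\rho_0>\rho$. Then the vanishing polynomials of degree slightly above $J_n$ are almost orthogonal to all polynomials of degree slightly below $J_n$. In one variable, such orthogonality characterizes Gaussian nodes. We show that in several variables it still produces an approximate quadrature formula of degree almost $2J_n$. The difficulty is that the nodes may cluster, so that no bound on Lagrange polynomials is available. We use determinants and dimension counts in their place. The resulting weights have unknown signs and sizes, and Theorem~\ref{thm:quad} excludes such a formula when $d\ge2$.

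Several ingredients have earlier sources. The study of quadrature through vanishing ideals is classical; see \cite{Str,Mol}. Lemma~\ref{lem:mult} is a norm-controlled analogue of a consequence of Macaulay's growth theorem \cite{Mac}. For \emph{positive} weights, a gap above the classical lower bound on the number of nodes is known. See \cite{Yud} for designs, and \cite{Hua}, which uses \cite{OC,Wan}, for Marcinkiewicz--Zygmund families. Our treatment of signed weights rests on the geometric obstruction to orthogonal exponentials on a ball found in \cite{IKP,Fug}. The upper bounds are the easier part. They use the $P$-greedy algorithm \cite{DSW,SH} with a volume comparison in the spirit of \cite{DPW}. On the circle they use the construction of \cite{MNW,LMX}, with a gain analogous to the superconvergence of kernel methods \cite{Sch}.

Section~\ref{sec:pre} fixes notation and records two elementary lemmas. Section~\ref{sec:main} states the quadrature bound and then the saturation theorems. Section~\ref{sec:proofs} gives their proofs, and Section~\ref{sec:concl} describes what remains open.

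\section{Preliminaries}\label{sec:pre}

All functions are real. We write $A\lesssim B$ if $A\le CB$, and $A\simeq B$ if also $B\lesssim A$. Since we are concerned with exponential rates, we also write
\[
A\lessapprox B\quad\text{if}\quad A\le Cn^CB .
\]
Here $C$ may depend on fixed parameters, but not on $n$ or $\Theta$. A constant denoted by $C_d$ depends only on $d$ and may change from line to line.

\subsection{Spherical harmonics and analytic classes}

We refer to \cite{DX,Sze} for the standard facts below. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal L^2(\SS^d)$ with the normalized integral $\fint$. Let $\YY_m$ be the space of spherical harmonics of degree $m$, of dimension $N(m)\simeq(1+m)^{d-1}$. The orthogonal projection $\Pi_m$ onto $\YY_m$ has kernel $p_m(\eta\cdot\theta)$, where $p_m$ has degree $m$ and leading coefficient
\begin{equation}\label{eq:lead}
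\ell_m=2^m\prod_{i=1}^m\Big(1+\frac{d-1}{2i}\Big).
\end{equation}
Sums of these projections are denoted by $\Pi_{\le k}$, $\Pi_{>k}$, and so on. As in \cite{LMX},
\[
\|f\|_{\mathcal H^s(\SS^d)}^2=\sum_m(m^{2s}+1)\|\Pi_mf\|^2,\qquad
\|f\|_{\Hol_{\rho_0}(\SS^d)}^2=\sum_m(\rho_0^{2m}+1)\|\Pi_mf\|^2 .
\]
Expand $\sigma=\sum_m\widehat\sigma(m)p_m$ and define the self-adjoint operator
\[
Su(\theta)=\langle\sigma_\theta,u\rangle=\sum_m\widehat\sigma(m)\Pi_mu(\theta).
\]

\begin{assumption}\label{as}
The set $E=\{m:\widehat\sigma(m)\ne0\}$ is $\NN_0$, $2\NN_0$ or $2\NN_0+1$, and for some $\rho>1$ and $\alpha\in\RR$,
\[
|\widehat\sigma(m)|\simeq(1+m)^\alpha\rho^{-m},\qquad m\in E.
\]
\end{assumption}

A function $f$ is \emph{compatible} if $\Pi_mf=0$ for $m\notin E$. Only such functions are limits of networks. We call $E=\NN_0$ the \emph{full case} and the other two possibilities the \emph{parity case}.

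In the full case, let $V_k$ be the space of spherical polynomials of degree at most $k$. In the parity case, let $V_k$ consist of those that also have the parity of $k$. Then $V_jV_k\subset V_{j+k}$ and $V_k\subset V_{k+2}$. For $k\in E$, the space $V_k$ consists of all compatible polynomials of degree at most $k$. Put
\begin{equation}\label{eq:Jn}
D_k=\dim V_k=\nu k^d+\mathcal O(k^{d-1}),\qquad J_n=(n/\nu)^{1/d},
\end{equation}
where $\nu=2/d!$ in the full case and $\nu=1/d!$ in the parity case.

The reproducing kernel $K_k(\eta\cdot\theta)$ of $V_k$ has $K_k(1)=D_k$. Hence every orthonormal system $\{h_i\}\subset V_k$ and every $p\in V_k$ satisfy
\begin{equation}\label{eq:nik}
\sum_ih_i(\eta)^2\le D_k,\qquad \|p\|_\infty\le D_k^{1/2}\|p\|.
\end{equation}
In terms of Gegenbauer polynomials with $\mu=\frac{d+1}2$, we have $K_k=C_k^{(\mu)}$ in the parity case and $K_k=C_k^{(\mu)}+C_{k-1}^{(\mu)}$ in the full case. In both cases the Mehler--Heine formula \cite[Theorem 8.1.1]{Sze} gives
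\begin{equation}\label{eq:MH}
\lim_{k\to\infty}D_k^{-1}K_k\big(\cos(t/k)\big)=\Gamma(\tfrac d2+1)\,(2/t)^{d/2}\,\mathsf J_{d/2}(t)
\end{equation}
locally uniformly in $t$. The positive zeros of the Bessel function $\mathsf J_{d/2}$ are
\begin{equation}\label{eq:zeros}
\pi\Big(i+\frac{d-1}4\Big)+\mathcal O(1/i),\qquad i=1,2,\dots.
\end{equation}

Fix $s\ge0$ and let $\dist$ denote distance in $\mathcal H^s(\SS^d)$. Let $\cB_{\rho_0}$ be the set of compatible functions in the unit ball of $\Hol_{\rho_0}(\SS^d)$, and define
\[
\cE(\Theta,\rho_0)=\sup_{f\in\cB_{\rho_0}}\dist\big(f,L_n^\sigma(\Theta)\big),\qquad
\cE_n(\rho_0)=\inf_{\#\Theta=n}\cE(\Theta,\rho_0).
\]
List the degrees in $E$, each $m$ with multiplicity $N(m)$, as $m_1\le m_2\le\cdots$. Then $m_j=J_j+\mathcal O(1)$. The Kolmogorov $n$-width of an ellipsoid is its $(n+1)$-st semi-axis \cite[Chapter IV]{Pin}. The width of $\cB_{\rho_0}$ is therefore $\simeq J_n^s\rho_0^{-J_n}$, it is attained by spherical harmonics, and
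\begin{equation}\label{eq:width}
\cE_n(\rho_0)\gtrsim\rho_0^{-J_n}.
\end{equation}

\subsection{Scattered points and vanishing polynomials}

A subset of $\SS^d$ is \emph{$t$-separated} if its geodesic distances are at least $t$. The following inequality of Plancherel--P\'olya type is well known.

\begin{lemma}\label{lem:PP}
If $X\subset\SS^d$ is $(1/k)$-separated and $p$ has degree at most $k$, then
$\sum_{x\in X}p(x)^2\le C_dk^d\|p\|^2$.
\end{lemma}

\begin{proof}
Extend $p$ to a harmonic polynomial on $\RR^{d+1}$. The balls of radius $1/(4k)$ about the points $x\in X$ are disjoint, and $p(x)^2$ is at most the mean of $p^2$ over the ball about $x$. These balls lie in a shell of thickness $1/(2k)$. On a sphere of radius $t$ in that shell, the mean of $p^2$ is $\sum_mt^{2m}\|\Pi_mp\|^2\le e\|p\|^2$. Integration in $t$ gives the claim.
\end{proof}

For an arbitrary finite set $\Theta$, put
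\[
I_k(\Theta)=\{F\in V_k:\ F=0\text{ on }\Theta\}.
\]
A density that almost annihilates $I_{2k}(\Theta)$ has an approximate quadrature formula on $\Theta$.

\begin{lemma}\label{lem:weights}
Let $W\in\mathcal L^2(\SS^d)$ satisfy $|\langle W,F\rangle|\le\epsilon D_k^{-1/2}\|F\|$ for all $F\in I_{2k}(\Theta)$. Then there are $w_1,\dots,w_n\in\RR$ such that
\begin{equation}\label{eq:quad}
\Big|\sum_{j=1}^nw_jp(\theta_j)^2-\fint_{\SS^d}Wp^2\Big|\le\epsilon\|p\|^2,\qquad p\in V_k.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $V_{2k}$ onto $I_{2k}(\Theta)$. The functional $F\mapsto\langle W,F-PF\rangle$ vanishes on $I_{2k}(\Theta)$, so it has the form $\sum_jw_jF(\theta_j)$. Take $F=p^2$ and use $\|p^2\|\le D_k^{1/2}\|p\|^2$.
\end{proof}

\section{Main Results}\label{sec:main}

We first state the quadrature bound that separates the circle from the other spheres. The saturation theorems follow in Section~\ref{subsec:sat}.

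\subsection{Quadrature with weights of arbitrary sign}

A formula that is exact on $V_{2k}$ has at least $D_k$ nodes \cite{Str}, and on the circle this number suffices. In higher dimensions it cannot be approached, even by approximate formulas with unrestricted real weights.

\begin{theorem}\label{thm:quad}
Let $0<\epsilon<\frac14$ and $\fint|W-1|\le\epsilon$. Suppose that $\theta_1,\dots,\theta_n\in\SS^d$ and $w_1,\dots,w_n\in\RR$ satisfy \eqref{eq:quad}.
\begin{enumerate}
\item For every $d\ge1$, we have $n\ge(1-\sqrt\epsilon)D_k$.
\item For $d\ge2$ there are $\epsilon_d\in(0,\frac14)$ and $k_d$, depending only on $d$, such that
\[
n\ge(1+\epsilon_d)D_k\qquad\text{whenever }\epsilon\le\epsilon_d\text{ and }k\ge k_d.
\]
\end{enumerate}
\end{theorem}

\subsection{Saturation on the analytic scale}\label{subsec:sat}

For a sequence of directions, write $\Theta_n=\{\theta_1,\dots,\theta_n\}$. A \emph{greedy sequence} is one in which each $\theta_j$ maximizes $\theta\mapsto\dist(\sigma_\theta,L^\sigma_{j-1}(\Theta_{j-1}))$, where $L_0^\sigma=\{0\}$. It depends neither on the target nor on $\rho_0$.

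\begin{theorem}\label{thm:threshold}
Let $\sigma$ satisfy Assumption~\ref{as}, and let $s\ge0$ and $\rho_0>1$.
\begin{enumerate}
\item If $\rho_0\le\rho$, or if $d=1$ and $\rho_0\le\rho^2$, then
\begin{equation}\label{eq:opt}
\lim_{n\to\infty}\cE_n(\rho_0)^{1/J_n}=\rho_0^{-1}.
\end{equation}
Every greedy sequence attains this rate for all $\rho_0\le\rho$.
\item For $d\ge2$ there is $c_d>0$, depending only on $d$, such that
\begin{equation}\label{eq:gap}
\liminf_{n\to\infty}\cE_n(\rho_0)^{1/J_n}\ge\rho_0^{-1}\Big(\frac{\rho_0}{\rho}\Big)^{c_d},\qquad\rho<\rho_0\le\rho^2.
\end{equation}
\item If $\rho_0\ge\rho^2$, then every set $\Theta$ of $n$ directions satisfies
\[
\cE(\Theta,\rho_0)\le\cE(\Theta,\rho^2)\lessapprox\cE(\Theta,\rho_0).
\]
\end{enumerate}
Consequently, \eqref{eq:opt} holds if and only if $\rho_0\le\rho$ when $d\ge2$, and if and only if $\rho_0\le\rho^2$ when $d=1$.
\end{theorem}

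In Theorem~\ref{thm:threshold} the directions may be chosen anew for each $n$. If neurons are added one at a time, optimality at $\rho$ determines the rate of every smoother target.

\begin{theorem}\label{thm:nested}
Let $\sigma$ satisfy Assumption~\ref{as}, let $d\ge1$, and let $(\theta_j)_{j\ge1}$ be a sequence with
\begin{equation}\label{eq:optseq}
\lim_{n\to\infty}\cE(\Theta_n,\rho)^{1/J_n}=\rho^{-1},
\end{equation}
for instance a greedy sequence. Let $f\ne0$ be compatible and belong to $\Hol_{\rho_0}(\SS^d)$ for some $\rho_0>\rho$. Then
\[
\limsup_{n\to\infty}\ \dist\big(f,L_n^\sigma(\Theta_n)\big)^{1/J_n}=\rho^{-1}.
\]
\end{theorem}

In the last theorem the directions may depend on both $n$ and $f$. We put $c_1=0$.

\begin{theorem}\label{thm:trained}
Let $\sigma$, $d$ and $f$ be as in Theorem~\ref{thm:nested}. Then
\[
\liminf_{n\to\infty}\ \dist(f,\Sigma_n^\sigma)^{1/J_n}\ge\rho^{-(2-c_d)}.
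\]
If $d=1$ and $f\in\Hol_{\rho^2}(\SS^1)$, the limit exists and equals $\rho^{-2}$.
\end{theorem}

Theorems~\ref{thm:nested} and~\ref{thm:trained} apply in particular to every nonzero compatible polynomial. By \cite[Theorem 2]{LMX}, Assumption~\ref{as} holds for the following activations with the stated parities and values of $\rho$.

\begin{corollary}
Theorems~\ref{thm:threshold}--\ref{thm:trained} hold in each of these cases:
\begin{enumerate}
\item $\sigma(t)=\tanh t$, odd targets, and $\rho=\frac\pi2+\sqrt{\frac{\pi^2}4+1}$;
\item $\sigma(t)=\frac1{1+e^{-t}}-\frac12$, odd targets, and $\rho=\pi+\sqrt{\pi^2+1}$;
\item $\sigma(t)=\arctan t$ or $\frac t{1+t^2}$ with odd targets, $\sigma(t)=\frac1{1+t^2}$ with even targets, or $\sigma(t)=\frac{1+t}{1+t^2}$ with all targets, and $\rho=1+\sqrt2$.
\end{enumerate}
\end{corollary}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of the quadrature bound}

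We first show that a positive proportion of $D_k$ reproducing kernels cannot be nearly orthogonal. The argument adapts the ideas of \cite{IKP,Fug}. It is the only step of the paper that needs $d\ge2$.

\begin{lemma}\label{lem:fug}
Let $d\ge2$ and $c>0$. There is $c'>0$ such that, for all large $k$, every $(1/k)$-separated set $X\subset\SS^d$ with $\#X\ge ck^d$ satisfies
\[
\sum_{x,y\in X,\ x\ne y}\Big(\frac{K_k(x\cdot y)}{D_k}\Big)^2\ge c'k^d .
\]
\end{lemma}

\begin{proof}
Otherwise the sum is $o(k^d)$ along a sequence of degrees $k$ and sets $X$. Keep the half of the points $x$ with the smallest sums over $y$. On the remaining set, $\max_{x\ne y}|K_k(x\cdot y)|/D_k\to0$.

Fix a large $R$. By averaging, some cap of radius $R/k$ contains at least $c''R^d$ of these points, where $c''>0$ depends only on $c$ and $d$. Take normal coordinates at its center, multiply them by $k$, and pass to a subsequence. The limit is a $1$-separated set $\Lambda$ in the ball of radius $R$ in $\RR^d$, with $\#\Lambda\ge c''R^d$. By \eqref{eq:MH}, every distance between distinct points of $\Lambda$ is a zero of $\mathsf J_{d/2}$.

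By a volume count, there are $x_0,x_1\in\Lambda$ with $1\le|x_1-x_0|\le C$, where $C$ is independent of $R$. Let $y\in\Lambda$ satisfy $|y-x_0|\ge\sqrt R$. By \eqref{eq:zeros}, the number $|y-x_0|-|y-x_1|$ is within $\mathcal O(R^{-1/2})$ of $\pi\ZZ$. If $|z-y|<\frac12$ and $e=(z-x_0)/|z-x_0|$, then
\[
|y-x_0|-|y-x_1|=e\cdot(x_1-x_0)+\mathcal O(R^{-1/2}).
\]
So $e\cdot(x_1-x_0)$ lies in one of boundedly many intervals of length $\mathcal O(R^{-1/2})$. Since $d\ge2$, the set of such $e\in\SS^{d-1}$ has measure $\mathcal O(R^{-1/4})$. The balls of radius $\frac12$ about these points $y$ are disjoint and lie in the cone over that set with vertex $x_0$. Hence $\#\Lambda=\mathcal O(R^{d/2}+R^{d-1/4})$, which is impossible for large $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Put $D=D_k$ and $\zeta=\sqrt\epsilon$. By \eqref{eq:nik}, the nonnegative form $\fint|W-1|p^2$ on $V_k$ has trace at most $\zeta^2D$. It is therefore at most $\zeta\|p\|^2$ on a subspace $U_0$ of codimension at most $\zeta D$. By \eqref{eq:quad},
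\begin{equation}\label{eq:tight}
\Big|\sum_jw_jp(\theta_j)^2-\|p\|^2\Big|\le2\zeta\|p\|^2,\qquad p\in U_0 .
\end{equation}
No nonzero $p\in U_0$ can then vanish at all nodes of positive weight. So at least $(1-\zeta)D$ weights are positive, which proves part 1.

For part 2, note that the hypothesis remains true when $\epsilon$ is increased. It thus suffices to derive a contradiction from $n<(1+\epsilon)D$ for one small $\epsilon=\epsilon_d$ and all large $k$.

\textbf{Step 1: the weighted Gram matrix.} At most $2\zeta D$ weights are nonpositive. The elements of $U_0$ that vanish at the corresponding nodes form a subspace of codimension at most $3\zeta D$ in $V_k$. Let $Bp=(\sqrt{w_j}\,p(\theta_j))_{j:\,w_j>0}$. By \eqref{eq:tight} and the min-max principle, at most $6\zeta D$ eigenvalues of $B^*B$ lie outside $[1-2\zeta,1+2\zeta]$. The positive semidefinite matrix
\[
M=BB^*=\big(\sqrt{w_iw_j}\,K_k(\theta_i\cdot\theta_j)\big)_{w_i,w_j>0}
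\]
has the same nonzero eigenvalues and has size at most $n$. Hence
\begin{equation}\label{eq:M}
M=I+M_1+M_2,\qquad\|M_1\|\le2\zeta,\qquad\operatorname{rank}M_2\le7\zeta D .
\end{equation}

Call a node \emph{heavy} if $Dw_j\ge\frac14$. Suppose that $l$ nodes have positive weight and are not heavy. Their principal submatrix of $M$ has trace at most $l/4$. By \eqref{eq:M}, it has at least $l-7\zeta D$ eigenvalues that are $\ge\frac12$. Thus $l\le14\zeta D$, and all but $16\zeta D$ nodes are heavy.

\textbf{Step 2: the heavy nodes are spread out.} Let $X$ be a maximal $(1/k)$-separated set of heavy nodes. Put $k'=2\lfloor k/4\rfloor$ and
\[
\phi_x(\eta)=D_{k'}^{-1}K_{k'}(x\cdot\eta),\qquad\psi=4\sum_{x\in X}\phi_x^2 .
\]
We have $\|\phi_x\|_\infty=\phi_x(x)=1$. Bernstein's inequality on great circles gives $\phi_x\ge\frac12$ within distance $1/k$ of $x$. So $\psi\ge1$ at every heavy node. Moreover $\fint\psi=4\,\#X/D_{k'}$, and $\psi\le C_d$ by Lemma~\ref{lem:PP}.

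Let $p\in V_{k-k'}$ vanish at all nodes that are not heavy. Then
\[
\sum_jw_jp(\theta_j)^2\le\sum_jw_j\psi(\theta_j)p(\theta_j)^2 .
\]
Since $p$ and all $\phi_xp$ belong to $V_k$, we may apply \eqref{eq:quad} on both sides. This gives
\[
(1-\epsilon)\|p\|^2\le\fint\big(2\psi+C_d|W-1|\big)p^2 .
\]
Sum over an orthonormal basis of these $p$ and use \eqref{eq:nik}:
\[
(1-\epsilon)\Big(1-\frac{16\zeta D}{D_{k-k'}}\Big)\le\frac{8\,\#X}{D_{k'}}+C_d\epsilon .
\]
For small $\epsilon$ and large $k$ it follows that $\#X\ge D_{k'}/16\ge ck^d$, where $c>0$ depends only on $d$.

\textbf{Step 3: near orthogonality.} Let $A=(K_k(x\cdot y)/D)_{x,y\in X}$. Lemma~\ref{lem:PP} gives $\|A\|\le C_d$. Split $X$ into disjoint parts $X_1$ and $X_2$. The $X_1\times X_2$ block of $A$ arises from the same block of $M$ by multiplying rows and columns by the numbers $(Dw_j)^{-1/2}\le2$. By \eqref{eq:M}, all but $7\zeta D$ of its singular values are at most $8\zeta$. The sum of the squares of its entries is therefore at most $C_d\zeta D$. Each ordered pair $x\ne y$ lies in $X_1\times X_2$ for a quarter of all splittings, so
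\[
\sum_{x\ne y}A_{xy}^2\le C_d\zeta k^d .
\]
This contradicts Lemma~\ref{lem:fug} if $\epsilon$ is small enough in terms of $d$ and $k$ is large.
\end{proof}

\subsection{Proofs of the saturation theorems}

We first pass to $\mathcal L^2$. The multiplier $(m^{2s}+1)^{1/2}$ maps $\mathcal H^s(\SS^d)$ isometrically onto $\mathcal L^2(\SS^d)$. It turns $\sigma$ into another activation satisfying Assumption~\ref{as} with the same $E$ and $\rho$. It preserves the property of belonging to $\Hol_{\rho_0}(\SS^d)$ for some $\rho_0>\rho$. So from now on $\dist$ is the $\mathcal L^2$ distance, and $\cB_{\rho_0}$ is an ellipsoid with semi-axes $\simeq(1+m)^s\rho_0^{-m}$ on $\YY_m$, $m\in E$.

Write $J=J_n$. All truncation degrees below are $\mathcal O(J)$, so their powers are absorbed by $\lessapprox$. In particular,
\begin{equation}\label{eq:tails}
\|\Pi_{\ge m}\sigma_\theta\|\lessapprox\rho^{-m},\qquad\|\Pi_{\ge m}f\|\lessapprox\rho_0^{-m}\quad(f\in\cB_{\rho_0}).
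\end{equation}
We call a quantity \emph{exponentially small} if it is $\mathcal O(e^{-cJ})$ for some fixed $c>0$.

Four lemmas prepare the lower bounds. The first turns approximation estimates into information on vanishing polynomials.

\begin{lemma}\label{lem:dual}
Let $\#\Theta=n$, let $l\in E$ with $l=\mathcal O(J)$, and let $\rho_0\ge\rho$. For $F\in I_l(\Theta)$, compatible $g\in\mathcal L^2(\SS^d)$ and $0\le j\le l$,
\begin{align}
|\langle g,F\rangle|&\lessapprox\rho^l\dist\big(Sg,L_n^\sigma(\Theta)\big)\|F\|,\label{eq:d1}\\
\|\Pi_{\le j}F\|&\lessapprox\cE(\Theta,\rho_0)\,\rho_0^j\big(\|\Pi_{\le j}F\|+\rho^{l-j}\|\Pi_{>j}F\|\big).\label{eq:d2}
\end{align}
Suppose also that $k\in E$, $k\le l$, and that $\cE(\Theta,\rho_0)\rho_0^k$ is exponentially small. Then, for large $n$,
\begin{equation}\label{eq:d3}
\|F\|\le2\rho^{l-k}\|\Pi_{>k}F\|,\qquad F\in I_l(\Theta).
\end{equation}
In this case $\Pi_{>k}I_l(\Theta)$ has codimension at most $n-D_k$ in $V_l\ominus V_k$, and
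\begin{equation}\label{eq:d4}
\dim I_T(\Theta)\le D_T-D_k,\qquad T\in E,\ T\ge k.
\end{equation}
\end{lemma}

\begin{proof}
Let $u=S^{-1}F\in V_l$. Since $\langle\sigma_\theta,u\rangle=F(\theta)$, we have $u\perp L_n^\sigma(\Theta)$. Therefore
\[
|\langle g,F\rangle|=|\langle Sg,u\rangle|\le\dist\big(Sg,L_n^\sigma(\Theta)\big)\|u\|,\qquad
\|u\|\lessapprox\rho^j\|\Pi_{\le j}F\|+\rho^l\|\Pi_{>j}F\|.
\]
This gives \eqref{eq:d1}. For $g=\Pi_{\le j}F$ the distance is $\lessapprox\cE(\Theta,\rho_0)(\rho_0/\rho)^j\|g\|$, which gives \eqref{eq:d2}.

For $j=k$ and large $n$, the whole factor in front of the parentheses in \eqref{eq:d2} is at most $\frac12$. Absorbing the first term gives \eqref{eq:d3}. Thus $\Pi_{>k}$ is injective on $I_l(\Theta)$, a space of dimension at least $D_l-n$, and the codimension bound follows. Also $I_k(\Theta)=\{0\}$, so $V_k\cap I_T(\Theta)=\{0\}$. This proves \eqref{eq:d4}.
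\end{proof}

The next lemma says that if most of $\YY_m$ is available, then multiplication generates most of each higher degree, with bounded multipliers.

\begin{lemma}\label{lem:mult}
Let $Y_1,\dots,Y_z\in\YY_m$ be orthonormal with $z\ge(1-t)N(m)$, and let $j\ge0$. There are a subspace $Z\subset\YY_{m+j}$ of codimension at most $2tN(m+j)$ and linear maps $q_i:Z\to\YY_j$ such that
\[
X=\Pi_{m+j}\sum_{i=1}^zY_i\,q_i(X),\qquad\sum_{i=1}^z\|q_i(X)\|^2\le2\|X\|^2,\qquad X\in Z.
\]
\end{lemma}

\begin{proof}
Complete the $Y_i$ to an orthonormal basis of $\YY_m$. Define $B_i:\YY_j\to\YY_{m+j}$ by $B_iq=\Pi_{m+j}(Y_iq)$. The sum of all $B_iB_i^*$ is the restriction to $\YY_{m+j}$ of the integral operator with kernel $(p_mp_j)(\eta\cdot\theta)$. Hence it equals $\beta I$, where $\beta=\ell_m\ell_j/\ell_{m+j}$. By \eqref{eq:lead}, $\beta\ge1$. Next,
\[
\tr B_iB_i^*=\fint\!\!\fint Y_i(\eta)Y_i(\theta)\,(p_jp_{m+j})(\eta\cdot\theta)\,d\eta\,d\theta .
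\]
This is independent of $i$, because a zonal kernel acts on $\YY_m$ as a scalar.

Put $H=\sum_{i\le z}B_iB_i^*$. Then $\beta I-H$ is positive semidefinite with trace at most $t\beta N(m+j)$. So at most $2tN(m+j)$ eigenvalues of $H$ are below $\beta/2$. Let $Z$ be spanned by the other eigenvectors, and put $q_i(X)=B_i^*H^{-1}X$. Then $\sum_{i\le z}B_iq_i(X)=X$ and $\sum_{i\le z}\|q_i(X)\|^2=\langle H^{-1}X,X\rangle\le2\|X\|^2$.
\end{proof}

A triangular system may be very ill-conditioned, but its determinant limits the number of bad directions.

\begin{lemma}\label{lem:tri}
Let $\cZ=\bigoplus_jZ_j\subset\mathcal L^2(\SS^d)$ be a finite-dimensional orthogonal sum. Let $\Phi:\cZ\to\mathcal L^2(\SS^d)$ be linear, with $\Phi X-X\perp Z_{j'}$ whenever $X\in Z_j$ and $j'\ge j$. If $\|\Phi\|\le M$ and $0<t<1\le M$, then $\|\Phi X\|\ge t\|X\|$ on a subspace of codimension at most
\[
\frac{\log M}{\log(1/t)}\dim\cZ .
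\]
\end{lemma}

\begin{proof}
The map $\Phi$ followed by the projection onto $\cZ$ is block triangular with identity blocks on the diagonal. So the product of the singular values of $\Phi$ is at least $1$. If $l$ of them are below $t$, then $1\le t^lM^{\dim\cZ}$.
\end{proof}

Finally, the bad directions can be removed by changing the density slightly.

\begin{lemma}\label{lem:avg}
Let $g$ be bounded, let $r\le T$, and let $\cI\subset I_T(\Theta)$ be a subspace of codimension at most $\epsilon D_r$. Suppose that
\[
|\langle gh,F\rangle|\le t\|h\|\|F\|,\qquad h\in V_r,\ F\in\cI .
\]
Then there is a polynomial $W$ with $0\le W\le1$ and $\fint W\ge1-\epsilon$ such that
\[
|\langle gW,F\rangle|\le t\|F\|,\qquad F\in I_{T-r}(\Theta).
\]
\end{lemma}

\begin{proof}
The functions $h\in V_r$ with $gh\perp I_T(\Theta)\ominus\cI$ form a subspace of dimension at least $(1-\epsilon)D_r$. For these $h$, the assumed bound holds for all $F\in I_T(\Theta)$. Let $\{h_i\}$ be an orthonormal basis of this subspace, and put $W=D_r^{-1}\sum_ih_i^2$. Then $\fint W\ge1-\epsilon$, and $0\le W\le1$ by \eqref{eq:nik}. For $F\in I_{T-r}(\Theta)$ we have $h_iF\in I_T(\Theta)$, and so
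\[
|\langle gW,F\rangle|\le\frac t{D_r}\sum_i\|h_iF\|\le t\Big(\fint WF^2\Big)^{1/2}\le t\|F\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 1]
By \eqref{eq:width}, only upper bounds are needed.

\textbf{Case 1: $\rho_0\le\rho$.} Take a greedy sequence, and put $P_j=\dist(\sigma_{\theta_j},L^\sigma_{j-1}(\Theta_{j-1}))$. These numbers are nonincreasing. Let $j\le n$. Since $\dim V_{m_j}\ge j$, some unit vector $u\in V_{m_j}$ is orthogonal to $L^\sigma_{j-1}(\Theta_{j-1})$. Hence
\[
P_j\ge\max_\theta|\langle\sigma_\theta,u\rangle|\ge\|Su\|\gtrapprox\rho^{-m_j}.
\]
By Gram--Schmidt orthogonalization, $\prod_{j\le n}P_j$ is the product of the singular values of the map $\RR^n\ni a\mapsto\sum_ia_i\sigma_{\theta_i}$. Composed with $\Pi_{<m_j}$, this map has rank less than $j$. So its $j$-th singular value is $\lessapprox\rho^{-m_j}$, by \eqref{eq:tails}. The numbers $x_j=\log(P_j\rho^{m_j})$ therefore satisfy
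\[
x_j\ge-C\log n\quad(j\le n),\qquad\sum_{j\le n}x_j\le Cn\log n .
\]
Among the last $\lceil n/\sqrt J\rceil$ indices there is thus one with $x_j=\mathcal O(\sqrt J\log n)$. For this index $m_j=J-\mathcal O(\sqrt J)$, and hence $P_{n+1}\le P_j\le\rho^{-J+o(J)}$.

For $f\in\cB_{\rho_0}$ we can write $\Pi_{\le J}f=\fint g(\theta)\sigma_\theta\,d\theta$ with $\|g\|\lessapprox(\rho/\rho_0)^J$. Therefore
\[
\dist\big(f,L_n^\sigma(\Theta_n)\big)\le P_{n+1}\|g\|+\|\Pi_{>J}f\|\le\rho_0^{-J+o(J)} .
\]

\textbf{Case 2: $d=1$ and $\rho_0\le\rho^2$.} In any dimension, suppose that $\Theta$ carries nonnegative weights $w_j$ that integrate $V_{2k}$ exactly. For $f\in\cB_{\rho_0}$ and $m\in E$ with $m\le k$, put $g_m=\Pi_mf/\widehat\sigma(m)$. By exactness, the function
\[
\Pi_mf-\sum_jw_jg_m(\theta_j)\sigma_{\theta_j}=\fint g_m(\theta)\sigma_\theta\,d\theta-\sum_jw_jg_m(\theta_j)\sigma_{\theta_j}
\]
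has no component of degree at most $2k-m$. By \eqref{eq:nik}, \eqref{eq:tails} and $\sum_jw_j=1$, its norm is
\[
\lessapprox(\rho/\rho_0)^m\rho^{m-2k}=\rho^{-2k}(\rho^2/\rho_0)^m\le\rho_0^{-k}.
\]
Summing over $m$ and adding the tail of $f$, we obtain
\begin{equation}\label{eq:double}
\cE(\Theta,\rho_0)\lessapprox\rho_0^{-k},\qquad\rho_0\le\rho^2 .
\end{equation}
On the circle, take equal weights at the angles $2\pi j/n$ in the full case and $\pi j/n$ in the parity case. These formulas are exact on $V_{2k}$ with $k=J-\mathcal O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 2]
Fix $\gamma\in(0,\frac1{10})$, depending only on $d$, such that
\begin{equation}\label{eq:gamma}
(1+\epsilon_d)(1-3\gamma)^d>1 .
\end{equation}
A number $\delta\in(0,\gamma/10)$ depending only on $d$ will be chosen in Step 3, and we take $c_d=\delta^3$. Write $\rho_0=\rho^{1+\kappa}$ with $0<\kappa\le1$, and put $Q=\rho^{\kappa J}$. If \eqref{eq:gap} fails, then for infinitely many $n$ there is a set $\Theta$ with
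\begin{equation}\label{eq:hyp}
\cE(\Theta,\rho_0)\le\rho_0^{-J}Q^{\delta^3}=\rho^{-J}Q^{\delta^3-1}.
\end{equation}
We take such an $n$ sufficiently large and write $I_l=I_l(\Theta)$. Choose $k,r\in E$ and even integers $a,b$ such that, up to $\mathcal O(1)$,
\[
k=(1-2\delta^3\kappa)J,\qquad a=\delta\kappa J,\qquad b=(1-3\gamma)J,\qquad r=\gamma J .
\]
Put $T=k+a+b\in E$. We will show that most of $I_T$ is almost orthogonal to $V_r$.

\textbf{Step 1: vanishing polynomials just above degree $k$.} By \eqref{eq:hyp}, $\cE(\Theta,\rho_0)\rho_0^k\lesssim Q^{-\delta^3}$. Lemma~\ref{lem:dual}, with $l=k+a$ and $j=b+r$, gives
\begin{equation}\label{eq:shell}
\|F\|\lesssim Q^\delta\|\Pi_{>k}F\|,\qquad\|\Pi_{\le b+r}F\|\lessapprox Q^{2\delta-2\gamma}\|F\|,\qquad F\in I_{k+a}.
\end{equation}
For the second bound we used
\[
\cE(\Theta,\rho_0)\,(\rho_0/\rho)^{b+r}\rho^{k+a}\lesssim Q^{\delta^3-1}\,Q^{1-2\gamma}\,Q^\delta .
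\]
Let $U=\Pi_{>k}I_{k+a}$, and let $U'$ be its orthogonal complement in $V_{k+a}\ominus V_k$. The same lemma gives
\[
\Delta:=\dim U'\le n-D_k\le C_d\delta^3\kappa J^d .
\]

\textbf{Step 2: leading terms in a single degree.} For $m\in E$ with $k<m\le k+a$, let $R_m:\YY_m\to U'$ be the orthogonal projection. There are at least $a/2$ such degrees, and $\sum_mR_mR_m^*=I$ on $U'$. Define
\[
G_m=Q^{-2}I+\sum_{m'<m}R_{m'}R_{m'}^*\quad\text{on }U',\qquad H_m=R_m^*G_m^{-1}R_m\quad\text{on }\YY_m .
\]
Since $\det(G_m+R_mR_m^*)=\det G_m\,\det(I+H_m)$, the following product telescopes:
\[
\prod_m\det(I+H_m)=(1+Q^2)^\Delta\le Q^{3\Delta}.
\]
Fix $m$ with $\det(I+H_m)\le Q^{6\Delta/a}$. The number of eigenvalues of $H_m$ above $Q^{2\delta}$ is at most
\[
\frac{3\Delta}{a\delta}\le C_d\delta J^{d-1}\le C_d\delta N(m).
\]
Let $Y_1,\dots,Y_z$ be orthonormal eigenvectors for the remaining eigenvalues.

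For $Y=Y_i$, put $v=G_m^{-1}R_mY$ and $Y'=\sum_{m'<m}R_{m'}^*v$. Then $Y'$ has degree less than $m$, and
\[
Q^{-2}\|v\|^2+\|Y'\|^2=\langle G_mv,v\rangle=\langle H_mY,Y\rangle\le Q^{2\delta}.
\]
The identity $R_mY=G_mv$ says that $Y-Y'-Q^{-2}v$ is orthogonal to $U'$, so this function lies in $U$. It is therefore $\Pi_{>k}F_i$ for some $F_i\in I_{k+a}$. By the last display and \eqref{eq:shell},
\begin{equation}\label{eq:Fi}
\|F_i\|\lesssim Q^{2\delta},\qquad\|\Pi_{\ge m}F_i-Y_i\|\le Q^{\delta-1},\qquad\|\Pi_{\le b+r}F_i\|\lessapprox Q^{4\delta-2\gamma}.
\end{equation}

\textbf{Step 3: generating most of $I_T$.} For each $0\le j\le b$ with $m+j\in E$, apply Lemma~\ref{lem:mult} to $Y_1,\dots,Y_z$. This gives a subspace $Z_j\subset\YY_{m+j}$ of codimension at most $C_d\delta N(m+j)$ and maps $q_i$ on $Z_j$. Define linear maps on $\cZ=\bigoplus_jZ_j$ by
\[
\Phi X=\sum_iF_i\,q_i(X),\qquad\Phi_0X=\sum_i(Y_i+\Pi_{<m}F_i)\,q_i(X),\qquad X\in Z_j .
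\]
In the parity case $j$ is even, so in all cases $\Phi X\in I_T$. For $X\in Z_j$, the polynomial $\Phi_0X-X$ has degree less than $m+j$. For $h\in V_r$, the polynomial $hq_i(X)$ has degree at most $b+r$. The sums over $i$ and $j$ and the use of \eqref{eq:nik} cost only powers of $n$. Hence \eqref{eq:Fi} gives, for large $n$,
\[
\|\Phi_0\|\le Q^{3\delta},\qquad\|\Phi-\Phi_0\|\le Q^{-1/2},\qquad|\langle h,\Phi X\rangle|\le Q^{-\gamma}\|h\|\|X\|\quad(h\in V_r,\ X\in\cZ).
\]

Apply Lemma~\ref{lem:tri} to $\Phi_0$ with $t=Q^{-\gamma/2}$. It follows that $\|\Phi X\|\ge\frac12Q^{-\gamma/2}\|X\|$ on a subspace of codimension at most $(6\delta/\gamma)\dim\cZ$. Let $\cI\subset I_T$ be the image of this subspace under $\Phi$. Then
\begin{equation}\label{eq:small}
|\langle h,F\rangle|\le2Q^{-\gamma/2}\|h\|\|F\|,\qquad h\in V_r,\ F\in\cI .
\end{equation}
The degrees $m+j$ include all of $E\cap(k+a,k+b]$. Together with \eqref{eq:d4}, this gives
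\[
\dim\cI\ge(1-C_d\delta/\gamma)(D_{k+b}-D_{k+a}),\qquad\dim I_T\le D_{k+a+b}-D_k .
\]
Since $a\le\delta J+\mathcal O(1)$, the codimension of $\cI$ in $I_T$ is at most
\[
C_d\delta\gamma^{-1}J^d\le C_d\delta\gamma^{-d-1}D_r .
\]
We choose $\delta$ so that this is at most $\epsilon_dD_r$. The choice depends only on $d$.

\textbf{Step 4: the quadrature formula.} By \eqref{eq:small} and Lemma~\ref{lem:avg} with $g=1$, there is $W$ such that
\[
\fint|W-1|\le\epsilon_d,\qquad|\langle W,F\rangle|\le2Q^{-\gamma/2}\|F\|\quad(F\in I_{T-r}).
\]
We have $T-r\ge(2-4\gamma)J-\mathcal O(1)\ge2b$, and $T-r$ is even in the parity case. Thus $I_{2b}\subset I_{T-r}$. For large $n$, Lemma~\ref{lem:weights} and Theorem~\ref{thm:quad} apply in degree $b$ and give
\[
n\ge(1+\epsilon_d)D_b=(1+o(1))(1+\epsilon_d)(1-3\gamma)^d\,n .
\]
This contradicts \eqref{eq:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}, part 3]
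The first inequality follows from $\cB_{\rho_0}\subset\cB_{\rho^2}$. For the second, let $u\perp L_n^\sigma(\Theta)$ be a compatible unit vector. Then $F=Su$ vanishes on $\Theta$. Let $\{\psi_i\}$ consist of the constant $1$ if $0\in E$, and of the $d+1$ coordinate functions otherwise. These functions are compatible, and $\sum_i\psi_i^2=1$.

Put $M=\lceil J\log\rho_0/\log\rho\rceil$. Let $m\in E$ with $m\le M$, and let $Y\in\YY_m$ be a unit vector. The function $\psi_iYF$ is compatible and vanishes on $\Theta$. Multiplication by $\psi_iY$ changes harmonic degrees by at most $m+1$. Moreover,
\[
|\widehat\sigma(l')/\widehat\sigma(l)|\lesssim(2+m)^{|\alpha|}\rho^m\qquad\text{for }l,l'\in E,\ |l-l'|\le m+1 .
\]
By \eqref{eq:nik} and the Cauchy--Schwarz inequality, $u_i=S^{-1}(\psi_iYF)$ therefore exists and satisfies $\|u_i\|\lessapprox\rho^m$. It is orthogonal to $L_n^\sigma(\Theta)$. Each $S\psi_i$ is a fixed multiple of an element of $\cB_{\rho_0}$, so
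\[
|\widehat\sigma(m)\langle Y,u\rangle|=|\langle Y,F\rangle|=\Big|\sum_i\langle S\psi_i,u_i\rangle\Big|\lessapprox\rho^m\cE(\Theta,\rho_0).
\]
Hence $\|\Pi_mu\|\lessapprox\rho^{2m}\cE(\Theta,\rho_0)$ for $m\le M$. For $f\in\cB_{\rho^2}$, \eqref{eq:tails} now gives
\[
|\langle f,u\rangle|\lessapprox\cE(\Theta,\rho_0)+\rho^{-2M}.
\]
By \eqref{eq:width}, $\rho^{-2M}\le\rho_0^{-J}\lesssim\cE(\Theta,\rho_0)$. Taking the supremum over $u$ and $f$ completes the proof.
\end{proof}

\begin{remark}\label{rem}
On $\SS^2$, the product Gauss formula integrates $V_{2k}$ with $(2+o(1))D_k$ nodes, after antipodal nodes are identified in the parity case. So \eqref{eq:double} gives $\cE_n(\rho^2)\lessapprox\rho^{-\sqrt2J_n}$. Special sets chosen anew for each $n$ can thus beat the rate of Theorem~\ref{thm:nested}, although they miss the width.
\end{remark}

The last two proofs share one observation. Let $f$ be as in Theorem~\ref{thm:nested}, and let $g$ be the compatible function with $Sg=f$. The harmonic components of $g$ decay exponentially, so $g$ is real analytic. As $g\ne0$, its zero set is null. Thus $g^2/(g^2+t)\to1$ in $\mathcal L^1$ as $t\downarrow0$. Approximate the compatible function $g/(g^2+t)$ uniformly by compatible polynomials. For each $\epsilon>0$ we obtain $l_0\in E$ and $\varphi\in V_{l_0}$, independent of $n$, with
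\begin{equation}\label{eq:phi}
\fint|g\varphi-1|\le\epsilon .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
The upper bound follows from \eqref{eq:optseq}. If equality fails, there is $\gamma\in(0,\frac14)$ such that
\begin{equation}\label{eq:fast}
\dist\big(f,L_n^\sigma(\Theta_n)\big)\le\rho^{-(1+4\gamma)J_n}\qquad\text{for all large }n.
\end{equation}
Put $\epsilon=\frac1{200}$ and take $\varphi$ from \eqref{eq:phi}. Let $\delta\in(0,\gamma/2)$ be small, and let $k\in E$ be large. Choose even integers $a=\delta k+\mathcal O(1)$ and $r=\gamma k+\mathcal O(1)$, and put
\[
i_0=\lceil2/\delta\rceil,\qquad k_i=k+ia,\qquad n_i=\lceil(1+\delta^2)D_{k_i}\rceil,\qquad T=k_{i_0}.
\]
Then $3k-\mathcal O(1)\le T\le4k$.

Let $0\le i<i_0$. Since $J_{n_i}=(1+\delta^2)^{1/d}k_i+\mathcal O(1)$, the number $\cE(\Theta_{n_i},\rho)\rho^{k_i}$ is exponentially small by \eqref{eq:optseq}. By Lemma~\ref{lem:dual}, the space
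\[
Z_i=\Pi_{>k_i}I_{k_{i+1}}(\Theta_{n_i})
\]
has codimension at most $C_d\delta^2k^d$ in $V_{k_{i+1}}\ominus V_{k_i}$. Each $X\in Z_i$ has a unique preimage $\Phi X\in I_{k_{i+1}}(\Theta_{n_i})$, and $\|\Phi X\|\le2\rho^a\|X\|$. Because the sets $\Theta_n$ are nested, this defines a linear map
\[
\Phi:\cZ=\bigoplus_iZ_i\to I_T(\Theta_{n_0}),\qquad\|\Phi\|\le\rho^{2\delta k},\qquad\dim\cZ\ge D_T-D_k-C_d\delta k^d .
\]

For $X\in Z_i$ and $h\in V_r$, apply \eqref{eq:d1} and \eqref{eq:fast} to $h\,\Phi X\in I_{k_{i+1}+r}(\Theta_{n_i})$:
\[
|\langle gh,\Phi X\rangle|\lessapprox\rho^{k_i+a+r}\rho^{-(1+4\gamma)k_i}\rho^a\|h\|\|X\|\lesssim\rho^{(2\delta-3\gamma)k}\|h\|\|X\|.
\]
Hence $|\langle gh,\Phi X\rangle|\le\rho^{-2\gamma k}\|h\|\|X\|$ on all of $\cZ$ for large $k$.

For $X\in Z_i$ we have $\Phi X-X\in V_{k_i}$, so Lemma~\ref{lem:tri} applies with $t=\rho^{-\gamma k}$. Let $\cI$ be the image under $\Phi$ of the resulting subspace. Then
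\[
|\langle gh,F\rangle|\le\rho^{-\gamma k}\|h\|\|F\|,\qquad h\in V_r,\ F\in\cI .
\]
By \eqref{eq:d4}, the codimension of $\cI$ in $I_T(\Theta_{n_0})$ is at most $C_d\delta\gamma^{-1}k^d$. We fix $\delta$ so small that this is at most $\epsilon D_r$, and take $W$ from Lemma~\ref{lem:avg}.

Put $k'=\lfloor5k/4\rfloor$. For large $k$ and $F\in I_{2k'}(\Theta_{n_0})$, we have $\varphi F\in I_{T-r}(\Theta_{n_0})$. Therefore
\[
|\langle g\varphi W,F\rangle|\le\rho^{-\gamma k}\|\varphi\|_\infty\|F\|,\qquad\fint|g\varphi W-1|\le2\epsilon=\tfrac1{100}.
\]
Lemma~\ref{lem:weights} and part 1 of Theorem~\ref{thm:quad} give $n_0\ge\frac9{10}D_{k'}\ge(\frac98-o(1))D_k$. This contradicts $n_0=\lceil(1+\delta^2)D_k\rceil$, since $\delta<\frac18$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
If the lower bound fails, there is $t>0$ such that, for infinitely many $n$, some set $\Theta$ of $n$ directions satisfies
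\[
\dist\big(f,L_n^\sigma(\Theta)\big)\le\rho^{-(2-c_d+3t)J}.
\]
Put $k=\lfloor(1-c_d/2+t)J\rfloor$. Given $\epsilon$, take $\varphi$ from \eqref{eq:phi}. For $F\in I_{2k}(\Theta)$, apply \eqref{eq:d1} to $\varphi F\in I_{2k+l_0}(\Theta)$. This gives $|\langle g\varphi,F\rangle|\lessapprox\rho^{-tJ}\|F\|$. For large $n$, Lemma~\ref{lem:weights} and Theorem~\ref{thm:quad} therefore apply with $W=g\varphi$.

If $d\ge2$, take $\epsilon=\epsilon_d$. Letting $n\to\infty$ gives $1\ge(1+\epsilon_d)(1-c_d/2)^d$. This contradicts \eqref{eq:gamma}, since $c_d<\gamma$. If $d=1$, we obtain $1\ge(1-\sqrt\epsilon)(1+t)$, which is false for small $\epsilon$. The last assertion of the theorem now follows from part 1 of Theorem~\ref{thm:threshold}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The singularities of an analytic activation set a true limit on the networks it generates. On $\SS^d$ with $d\ge2$, linearized networks match the geometric rate of spherical harmonics exactly up to the analyticity parameter of the activation. Along an optimal sequence of directions, all nonzero compatible targets that are analytic beyond this parameter have the same upper limiting rate. The circle has the larger threshold $\rho^2$ because it carries Gaussian quadrature formulas.

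Two quantities are not determined here. We have not computed $c_d$, and the proof would give a very small value. We also do not know the exact exponent of $\cE_n(\rho_0)$ above the threshold when $d\ge2$. For example, on $\SS^2$ with $\rho_0\ge\rho^2$, Theorem~\ref{thm:threshold} and Remark~\ref{rem} give
\[
\rho^{-(2-c_2+o(1))J_n}\le\cE_n(\rho_0)\le\rho^{-(\sqrt2-o(1))J_n}.
\]
Closing this gap is related to finding the asymptotically smallest spherical quadrature formulas. Another question is the location of the threshold on Euclidean domains, where the distance to the singularities varies with the inner parameters.

\end{document}
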